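# The Price of Determinism in Approximate Histogram Maintenance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gilbert, Guha, Indyk, Kotidis, Muthukrishnan and Strauss gave a randomized algorithm that maintains a $(1+\epsilon)$-optimal $B$-bucket histogram of a length-$N$ vector $A$ under updates, in space and time $\mathrm{poly}(B,\log N,\log\|A\|,1/\epsilon)$. We ask what approximation factor is possible without randomness.

Under $\ell_1$ error, we give a deterministic sketch with bounds of the same form. It achieves factor $3+\epsilon$ with $B$ buckets and factor $2+\epsilon$ with $O(B/\epsilon)$ buckets. Both constants are optimal. A fixed factor below 3 with $B$ buckets (for fixed $B\ge3$) requires $\Omega(N)$ bits, and so does a fixed factor below 2 with any number of buckets.

Under $\ell_p$ error with $1<p<2$, and with extra buckets allowed, the threshold is Franchetti's constant $C_p$. For fixed $B\ge3$ and streams of polynomial length, a fixed factor above $C_p$ costs $N^{2-2/p}$ bits up to polylogarithmic factors, and a fixed factor below it costs $\Omega(N)$ bits. Under $\ell_2$ error with $B\ge3$, every constant factor costs $\Omega(N)$ bits. The lower bounds hold for arbitrary deterministic algorithms, even with insertions only and any constant number of passes.

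## 1. INTRODUCTION

A histogram summarizes a signal $A[0\cdots N)$ by cutting the domain into intervals, called buckets, and recording one real value for each. Write $\mathrm{OPT}(A)$ for the least error $\|A-H\|_p$ of a histogram $H$ with at most $B$ buckets. In the maintenance problem, $A$ is changed by updates "add $c$ to $A_i$", and we must keep a short summary from which a good histogram can be produced.

Gilbert et al. [8] solved this problem for $p=1$ and $p=2$ with a randomized sketch. Their guarantee is for streams fixed independently of the random choices. Histograms, however, are used to plan queries and to control traffic, so one answer may influence the later updates. A deterministic summary would remain correct under any such feedback.

There is reason to hope for one. For approximation by *sparse vectors* under $\ell_1$ error, a single fixed sketch achieves factor $1+\epsilon$ on all inputs (see [17]). There is also reason for doubt. The algorithm of [8] compares candidate histograms by estimating their errors, and small-space deterministic norm estimation is impossible [1]. We show that the truth lies in between: determinism costs a constant factor, and the constant can be found exactly.

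Formally, an algorithm is *$\alpha$-approximate with $B'$ buckets*, where $B'\ge B$, if it always outputs a histogram $G$ with at most $B'$ buckets and
$$\|A-G\|_p\le\alpha\,\mathrm{OPT}(A).$$
The benchmark always has $B$ buckets. The case $B'=N$ is *unrestricted output*. Space is the number of bits kept between updates. Throughout, $N$ is a power of two and $1\le p\le2$.

### 1.1 Our Results

All algorithms below are deterministic.

- **$\ell_1$ error.** We achieve factor $3+\epsilon$ with $B$ buckets, and factor $2+\epsilon$ with $O(B/\epsilon)$ buckets. Space, update time and reconstruction time are $\mathrm{poly}(B,\log N,\log\|A\|_1,1/\epsilon)$. For fixed $B\ge3$, a fixed factor below 3 with $B$ buckets needs $\Omega(N)$ bits. For every $B$, a fixed factor below 2 needs $\Omega(N)$ bits even with unrestricted output.

- **$\ell_p$ error with unrestricted output.** Let $C_p$ be the norm of the map $Y\mapsto Y-\mathbb EY$ on $L_p$. Factor $C_p+\epsilon$ is achieved with $(1+N^{2-2/p}/\epsilon^2)\,\mathrm{poly}(B,\log N,1+1/\epsilon)$ counters. For $B\ge3$, factor $\alpha$ needs $\Omega(N^{2-2/p}/\alpha^2)$ bits. A fixed factor below $C_p$ needs $\Omega(N)$ bits. For example, at $p=3/2$ the space jumps from about $N^{2/3}$ to $\Omega(N)$ at the factor $1.0957\ldots$.

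- **Every bucket budget.** For all fixed $p<2$ and $B\le B'$ there is a sharp threshold $\rho_p(B,B')$, the value of a game that does not involve $N$. Above it, $N^{2-2/p}\,\mathrm{polylog}\,N$ counters suffice. Below it, $\Omega(N)$ bits are needed.

Our sketches are linear, so they allow deletions and merging. We claim fast reconstruction only for the two $\ell_1$ algorithms in the first item. The lower bounds assume neither linearity nor efficiency. They use streams of $O(N^6)$ unit insertions, and lose only a factor $r$ when $r$ passes are allowed.

### 1.2 Previous Work

Optimal histograms of a stored signal are computed by dynamic programming [12]. If the entries arrive once each and in sorted order, factor $1+\epsilon$ is possible deterministically in small space [10]. For general updates, the algorithm of [8] is randomized.

The only earlier deterministic claim we know for general updates is by Ganguly and Majumder [7, Theorem 4(5)]. They state, without proof, that their CR-precis structure can replace the sketches of [8] and give near-optimal histograms under squared error in polylogarithmic space. Our Theorem 8 refutes that statement. It does not bear on their other results.

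Deterministic point queries are well understood; see Nelson, Nguyễn and Woodruff [17]. The exponent $2-2/p$ is known for point queries from *linear sketches* by work of Ganguly [6], and for $p=2$ by Cohen, Dahmen and DeVore [4]. We reuse the trace argument behind those bounds. Such bounds do not in general survive on insertion-only streams, where deterministic $\ell_2$ heavy hitters take only $\tilde\Theta(\sqrt N)$ space [14]. For histograms we show that they do survive.

Reductions from turnstile algorithms to linear sketches appear in [16] and, for streams of polynomial length, in [13]. Our Lemma 7 is in the same spirit. We give a short direct proof that covers several passes and uses no deletions.

The constants 2 and 3 also occur in density estimation from samples. Bousquet, Kane and Moran [2] showed that they are the optimal improper and proper factors for general finite classes. For histograms, Chan et al. [3] proved a lower bound of 2, and Hao et al. [11] approach it. Those results have an additive error term, and their obstacle is the shortage of samples. In our setting the algorithm sees all the data, the error is purely relative, and randomness removes the obstacle. We borrow from that literature the use of rare large values in lower bounds and the averaging over light intervals in Lemma 4.

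The constant $C_p$ was computed by Franchetti [5]. Shargorodsky and Sharia [18] showed that it governs approximation of the identity on $L_p$ by compact operators. Their proof uses conditional expectations in one direction and mean-zero perturbations in the other, and is a linear, infinite-dimensional analogue of our threshold at $C_p$.

### 1.3 Technical Overview

The guiding principle is that a small deterministic summary can know the local *means* of a signal and essentially nothing more. Under $\ell_1$ error one wants local *medians*. Using a mean in place of a median costs a factor 2, and cutting down to $B$ buckets costs one more $\mathrm{OPT}$.

For the algorithms, we replace the robust histogram of [8], whose *error* changes little under a few more cuts, by a *stable* histogram, whose *means* change little. Stability can be obtained without estimating any norm. As in [8, 9], we use the fact that a histogram has few Haar coefficients at each scale. We sketch these coefficients directly (Section 2), build a stable histogram from them (Section 3), and cull it (Section 4).

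For the lower bounds (Section 5), we insert a set and then the complement of another set. Up to a constant vector, which does not affect the problem, this adds the difference of the two indicator vectors. An algorithm with $s$ bits confuses a dense family of sets. We show that the convex hull of the differences of such a family contains a Euclidean ball of codimension $O(s)$. Repeating the step lets us add almost any independent mean-zero noise without changing the output. Section 6 combines the two directions.

### 1.4 Notation

Let $L=\log_2N\ge1$. An unmarked norm is the $\ell_p$ norm. We write $H^*$ for an optimal $B$-bucket histogram of $A$, and $\mathrm{OPT}=\mathrm{OPT}(A)$. The vector $\chi_I$ is the indicator of $I$, and $\mathbf 1=\chi_{[0,N)}$. The vector $\pi(X,I)$ is $X$ with the entries outside $I$ set to zero. A *cut* is a boundary between adjacent coordinates.

For a partition $Q$ into intervals, $M_QX$ replaces $X$ on each cell by its mean there. Let $C_p$ be the least constant with $\|Y-\mathbb EY\|_p\le C_p\|Y\|_p$ for all finitely valued real random variables $Y$. Applying this definition and Jensen's inequality cell by cell gives
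$$\|X-M_QX\|\le C_p\|X\|,\qquad \|M_QX\|\le\|X\|.\tag{1}$$
We have $C_1=2$, $C_2=1$ and $1\le C_p\le2$. For $p>1$, Franchetti's formula [5, 18], which our proofs do not need, is
$$C_p=\max_{0<\gamma<1}\big(\gamma^{p-1}+(1-\gamma)^{p-1}\big)^{1/p}\big(\gamma^{\frac1{p-1}}+(1-\gamma)^{\frac1{p-1}}\big)^{1-1/p}.$$

## 2. A DETERMINISTIC SKETCH

Our primitive is standard. It combines Reed–Solomon hashing (see [17]) with bit tests (see [8]). We include the proof for completeness.

**LEMMA 1.** *Let $n\le N$, and let $q\ge5BL$ be prime. There is an explicit sketch of $x\in\mathbb Z^n$, consisting of $q^2(L+1)$ subset sums, from which one can compute a vector $\hat x$ with at most $q^2$ nonzero entries such that*
$$\|x-\hat x\|_\infty\le\frac{5L}{q}\,\|x-u\|_1$$
*for every $u$ with at most $B$ nonzero entries. Updates and decoding take $\mathrm{poly}(q)$ arithmetic operations.*

PROOF. For an index $i$ with bits $i_0,\dots,i_{L-1}$ and for $a\in\mathbb F_q$, put $h_a(i)=\sum_j i_ja^j$. Two distinct indices collide under fewer than $L$ of the maps $h_a$. For each $a,c\in\mathbb F_q$, store the sum of $x$ over the class $h_a^{-1}(c)$. For each $j$, also store the sum over the members of that class whose $j$th bit is 1.

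To decode, extract one candidate index from each class. Its $j$th bit names whichever of the two parts of the class, split by bit $j$, has the larger absolute sum. For a candidate $i<n$, let $\hat x_i$ be the median over $a$ of the sum of the class containing $i$. Set all other entries of $\hat x$ to zero.

Fix $u$ and $i$, and put $v=x-u$ and $\theta=5L\|v\|_1/q$. At most $BL\le q/5$ values of $a$ make $i$ collide with another index in the support of $u$. Let $m_a$ be the sum of $|v_{i'}|$ over the indices $i'\ne i$ that collide with $i$ under $h_a$. Since $\sum_am_a\le L\|v\|_1=q\theta/5$, we have $m_a>\theta$ for at most $q/5$ values of $a$.

So for at least $3q/5$ values of $a$, the other entries of $x$ in the class of $i$ have total absolute value at most $\theta$. The median is therefore within $\theta$ of $x_i$. If $|x_i|>\theta$, every bit test in such a class is won by the part containing $i$, so $i$ is a candidate. Hence every non-candidate has $|x_i|\le\theta$. □

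For a dyadic interval $I$ of length at least 2, let $\psi_I$ be $+1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. Put $w_I(X)=\langle X,\psi_I\rangle$. The intervals of one length form a *level*, and there are $L$ levels.

*Definition 1.* The *$q$-sketch* of $A$ consists of $\sum_iA_i$ and, for each level, the sketch of Lemma 1 applied to the coefficients $w_I(A)$ of that level.

The $q$-sketch has $O(q^2L^2)$ integer counters, each of magnitude at most $\|A\|_1$. Adding a constant to one entry, or to a whole interval, changes at most two coefficients per level. Thus the interval updates of [8] are supported too.

At each level, $H^*$ has fewer than $B$ nonzero coefficients, and
$$\sum_I|w_I(A-H^*)|\le\|A-H^*\|_1\le N^{1-1/p}\,\mathrm{OPT}.$$
Lemma 1 therefore gives estimates satisfying, for all $I$,
$$|\hat w_I-w_I(A)|\le\frac{5LN^{1-1/p}}q\,\mathrm{OPT}.\tag{2}$$

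## 3. FINDING A STABLE APPROXIMATION

*Definition 2.* A histogram $F$ is *$(b,\delta)$-stable* for $A$ if, for every set of at most $b$ cuts, there is a partition $Q$ into intervals such that $Q$ includes these cuts, $F$ is constant on the cells of $Q$, and
$$\|F-M_QA\|\le\delta\,\mathrm{OPT}.$$

**LEMMA 2.** *For all $b\ge1$ and $\delta>0$, there is a prime*
$$q\le(1+N^{1-1/p}/\delta)\,\mathrm{poly}(B,b,L,1+1/\delta)$$
*such that the $q$-sketch of any $A$ yields a $(b,\delta)$-stable histogram in $\mathrm{poly}(q,b,1+1/\delta)$ arithmetic operations. The histogram has $\mathrm{poly}(B,b,L,1+1/\delta)$ buckets.*

PROOF. Put
$$\tau=\frac{\delta}{2bL},\qquad K=B+\lceil\tau^{-p}\rceil,\qquad m=KL^2,\qquad\eta=\frac{\delta}{2m+4bL}.$$
Let $q$ be the least prime that is at least $5L(B+N^{1-1/p}/\eta)$. By (2), every coefficient is known to within $\eta\,\mathrm{OPT}$.

Call a set $T$ of dyadic intervals of length at least 2 a *tree* if it is closed under taking dyadic supersets. Halving all members of $T$ gives a partition $Q(T)$ with $|T|+1$ cells. If $\bar A$ is the mean of $A$, then
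$$M_{Q(T)}A=\bar A\,\mathbf 1+\sum_{I\in T}w_I(A)\,\psi_I/|I|.\tag{3}$$
The term for $I$ has norm $c_I(A)$, where $c_I(X)=|w_I(X)|\,|I|^{1/p-1}$. By Hölder's inequality, $c_I(X)\le\|\pi(X,I)\|$.

The construction is as follows.

1. At each level, select $K$ intervals with the largest $|\hat w_I|$, or all intervals if there are fewer than $K$.
2. Let $T$ be the smallest tree containing the selected intervals, so that $|T|\le m$.
3. Output $F=\bar A\,\mathbf 1+\sum_{I\in T}\hat w_I\psi_I/|I|$.

We claim that every unselected $I$ satisfies
$$c_I(A)\le(\tau+2\eta)\,\mathrm{OPT}.\tag{4}$$
Among the $K$ selected intervals $J$ at the level of $I$, at least $\tau^{-p}$ have $w_J(H^*)=0$. For these, $c_J(A)\le\|\pi(A-H^*,J)\|$. They are disjoint, so the sum of their values $c_J(A)^p$ is at most $\mathrm{OPT}^p$. One of them therefore has $c_J(A)\le\tau\,\mathrm{OPT}$. Since $|\hat w_I|\le|\hat w_J|$, we have $|w_I(A)|\le|w_J(A)|+2\eta\,\mathrm{OPT}$. Multiplying by $|I|^{1/p-1}\le1$ gives (4).

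Now take at most $b$ cuts. Add to $T$ every dyadic interval that has one of them in its interior. This gives a tree $T'$ with at most $bL$ new members, all unselected. The partition $Q=Q(T')$ includes the cuts, and $F$ is constant on its cells. By (3) and (4),
$$\|F-M_QA\|\le\big(m\eta+bL(\tau+2\eta)\big)\mathrm{OPT}=\delta\,\mathrm{OPT}.\qquad\square$$

## 4. CULLING THE HISTOGRAM

Once a stable histogram is known, the sketch is no longer needed.

**LEMMA 3.** *If $F$ is $(B,\delta)$-stable, then*
$$\|A-F\|\le(C_p+\delta)\,\mathrm{OPT}\quad\text{and}\quad\|F-H^*\|\le(1+\delta)\,\mathrm{OPT}.$$

PROOF. Take $Q$ from Definition 2 for the cuts of $H^*$, so that $M_QH^*=H^*$. Applying (1) to $X=A-H^*$ gives $\|A-M_QA\|\le C_p\mathrm{OPT}$ and $\|M_QA-H^*\|\le\mathrm{OPT}$. Replacing $M_QA$ by $F$ costs at most $\delta\,\mathrm{OPT}$ in each. □

We will use the following operation twice. Suppose $F$ is constant on an interval $J$ and $G$ is piecewise constant. To *snap* $G$ on $J$, take the value of $G$ on $J$ that is closest to $F$, and use it on all of $J$. This increases neither the number of pieces nor $|F-G|$ at any point.

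In particular, $F$ has a best $B$-bucket approximation whose cuts are all cuts of $F$. For $p=1$, the best value on a run of buckets of $F$ is a weighted median. The dynamic program of [12] then finds this approximation in time polynomial in the description of $F$.

**LEMMA 4.** *Let $F$ be $(B,\delta)$-stable with $\delta\le1$, and take its buckets to be its maximal constant intervals. Let $G$ be a best $B$-bucket approximation to $F$ that uses only cuts of $F$. Then:*

1. *$\|A-G\|\le(1+C_p+2\delta)\,\mathrm{OPT}$.*
2. *One scan of $F$ and $G$ yields a histogram $G'$ with at most $B+2B/\delta^p$ buckets and $\|A-G'\|\le(C_p+5\delta)\,\mathrm{OPT}$.*

PROOF. Put $e=\|F-G\|$. By Lemma 3, $e\le\|F-H^*\|\le(1+\delta)\mathrm{OPT}$. The first statement follows from $\|A-G\|\le\|A-F\|+e$.

For the second, if $e=0$ take $G'=F$. Otherwise put $\gamma=(\delta e)^p/B$, and give each bucket $J$ of $F$ the weight $\|\pi(F-G,J)\|^p$. Inside each bucket of $G$, group the buckets of $F$ from left to right. Start a new group whenever the next bucket would bring the weight of the current group above $\gamma$.

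Two consecutive groups in one bucket of $G$ weigh more than $\gamma$ together, and the total weight is $e^p$. So the groups form a partition $P$ with at most $B+2B/\delta^p$ cells. Put $G'=M_PF$.

Each group $J$ satisfies
$$\|\pi(F-G',J)\|\le2\gamma^{1/p}.\tag{5}$$
Indeed, if $J$ is a single bucket of $F$, the left side is zero. Otherwise $J$ has weight at most $\gamma$. Since $G$ is constant on $J$, (5) then follows from (1) applied to $\pi(F-G,J)$.

Take $Q$ from Definition 2 for the cuts of $H^*$. It refines $P$. Form $Q'$ from $P$ by subdividing, according to $Q$, only the groups on which $H^*$ is not constant. There are fewer than $B$ such groups. We have three estimates.

- Since $H^*$ is constant on the cells of $Q'$, (1) gives $\|A-M_{Q'}A\|\le C_p\mathrm{OPT}$.
- Since $Q$ refines $Q'$, we have $\|M_{Q'}A-M_{Q'}F\|=\|M_{Q'}(M_QA-F)\|\le\delta\,\mathrm{OPT}$.
- The vector $M_{Q'}F$ equals $F$ on the subdivided groups and $G'$ elsewhere. By (5), $\|M_{Q'}F-G'\|\le2(B\gamma)^{1/p}=2\delta e\le4\delta\,\mathrm{OPT}$.

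Adding them proves the second statement. □

**THEOREM 5.** *For every $\epsilon>0$, a deterministic linear sketch with*
$$(1+N^{2-2/p}/\epsilon^2)\,\mathrm{poly}(B,\log N,1+1/\epsilon)$$
*counters achieves factor $C_p+\epsilon$ with unrestricted output. For $\epsilon\le1$, it achieves this factor with $O(B/\epsilon^p)$ buckets, and factor $1+C_p+\epsilon$ with $B$ buckets. For $p=1$ and $\epsilon\le1$, the space and the time per operation are $\mathrm{poly}(B,\log N,\log\|A\|_1,1/\epsilon)$.*

PROOF. Use Lemma 2 with $b=B$ and $\delta=\epsilon/5$, followed by Lemma 3 or Lemma 4. □

## 5. LOWER BOUNDS

In this section and the next, an *$(r,s)$-algorithm* is a deterministic algorithm that makes $r\ge1$ passes and has at most $2^s$ memory states, where $s\ge1$. Its transitions are arbitrary functions of the state and the update, and its output is an arbitrary function of the final state. We require it to be correct only on streams of at most $160N^6$ unit insertions.

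### 5.1 Dense Families of Sets

We use Talagrand's convex concentration inequality [15, Corollary 4.10]. Let $U$ be uniform on $\{0,1\}^N$, let $\phi$ be convex and 1-Lipschitz in the Euclidean norm, and let $\nu$ be a median of $\phi(U)$. Then for all $t\ge0$,
$$\Pr\big[|\phi(U)-\nu|\ge t\big]\le4e^{-t^2/4}.\tag{6}$$

**LEMMA 6.** *Let $S\subseteq\{0,1\}^N$ have $|S|\ge2^{N-d}$, where $d\ge1$. There is an orthogonal projection $\Pi$ of rank at most $1024d$ such that the convex hull of $S-S$ contains every $v$ with $\Pi v=0$ and $\|v\|_2\le1/4$.*

PROOF. Let $X$ be uniform on $S$, with mean $\mu$ and covariance matrix $\Sigma$. Let $\Pi$ project onto the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/32$. Let $D$ be its rank, and put $\phi(x)=\|\Pi(x-\mu)\|_2$.

We first bound $D$, and may assume $D>256$. Since $\mathbb E\phi(X)^2\le D/32$, at least half of $S$ has $\phi\le\sqrt D/4$. Thus
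$$\Pr\big[\phi(U)\le\sqrt D/4\big]\ge2^{-d-1}.$$
The covariance of $U$ is $I/4$, so $\mathbb E\phi(U)^2\ge D/4$. Integrating (6) gives $\mathbb E(\phi(U)-\nu)^2\le16$, whence $\nu\ge\sqrt D/2-4$. Applying (6) again,
$$2^{-d-1}\le4\exp\big(-(\sqrt D/4-4)^2/4\big).$$
Therefore $\sqrt D/4\le4+2\sqrt{d+3}\le8\sqrt d$, so $D\le1024d$.

Now let $v$ be as in the statement, and let $X'$ be an independent copy of $X$. The set $S-S$ is symmetric, so for every $\theta\in\mathbb R^N$,
$$\max_{y\in S-S}\langle\theta,y\rangle\ \ge\ \big(\mathbb E\langle\theta,X-X'\rangle^2\big)^{1/2}=(2\theta^{T}\Sigma\theta)^{1/2}\ \ge\ \tfrac14\|\theta-\Pi\theta\|_2\ \ge\ \langle\theta,v\rangle.$$
Hence no hyperplane separates $v$ from the convex hull. □

### 5.2 Hiding Noise

In the next lemma, the output $G$ is fixed *before* the perturbation $z$ is chosen.

**LEMMA 7.** *Suppose an $(r,s)$-algorithm is $\alpha$-approximate with $B'$ buckets. Let $f\in\mathbb R^N$ have $\|f\|_\infty\le N$. Then there are a $B'$-bucket histogram $G$ and a symmetric matrix $\Pi$, with $\operatorname{tr}\Pi^2\le2048rs$, such that every $z$ with $\|z\|_2\le N$ satisfies*
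$$\|f+z-G\|\le\alpha\,\mathrm{OPT}(f+z)+(1+\alpha)N^{1/p-1/2}\big(\|\Pi z\|_2+1/N\big).\tag{7}$$

PROOF. Put $R=64N^5$ and $\Lambda=R/(4N)=16N^4$. Let $y$ be $\Lambda(f+N\mathbf 1)$ with each entry rounded up to an integer. For $x_t,x_t'\in\{0,1\}^N$, consider the stream that inserts the vectors
$$x_1,\ \ \mathbf 1-x_1',\ \ \dots,\ \ x_R,\ \ \mathbf 1-x_R',\ \ y,$$
each as a block of unit insertions in increasing order of index. Its length is at most $2RN+2\Lambda N^2=160N^6$. Its final signal is
$$A=R\,\mathbf 1+y+\sum_t(x_t-x_t').$$

*Fixing the output.* Start with $S_t=\{0,1\}^N$ for all $t$. Go through the blocks of all passes in the order of execution. We maintain the property that the current memory state is the same for all streams with $x_t,x_t'\in S_t$ for every $t$.

At a block belonging to pair $t$, the state after the block is then a function of one element of $S_t$. Replace $S_t$ by a largest subset on which this function is constant. The block $y$ is fixed and needs no such step. Each $S_t$ is shrunk $2r$ times, so in the end $|S_t|\ge2^{N-2rs}$. All the remaining streams give the same output $G_0$.

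Let $\Pi_t$ be the projection given by Lemma 6 for $S_t$, and put $\Pi=\frac1R\sum_t\Pi_t$. The eigenvalues of $\Pi$ lie in $[0,1]$, so $\operatorname{tr}\Pi^2\le\operatorname{tr}\Pi\le2048rs$. Put
$$\kappa=R+\Lambda N,\qquad G=(G_0-\kappa\mathbf 1)/\Lambda.$$

*Realizing $z$.* By Lemma 6, the vector $v_t=(z-\Pi_tz)/(4N)$ lies in the convex hull of $S_t-S_t$. Choose independent random $D_t\in S_t-S_t$ with $\mathbb ED_t=v_t$. Since $\|D_t\|_2^2\le N$ and $\sum_tv_t=\Lambda(z-\Pi z)$,
$$\mathbb E\Big\|\sum_tD_t-\Lambda(z-\Pi z)\Big\|_2^2\le RN=64N^6.$$
Fix an outcome for which this norm is at most $8N^3$, and take a stream with $x_t,x_t'\in S_t$ and $x_t-x_t'=D_t$. Its signal has the form $A=\kappa\mathbf 1+\Lambda(f+z+\xi)$, where
$$\|\xi\|_2\le\|\Pi z\|_2+(8N^3+\sqrt N)/\Lambda\le\|\Pi z\|_2+1/N.$$

The algorithm outputs $G_0$ on this stream. Adding a constant and rescaling preserve the class of $B$-bucket histograms, so
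$$\|f+z+\xi-G\|\le\alpha\,\mathrm{OPT}(f+z+\xi).$$
Removing $\xi$ from both sides costs at most $(1+\alpha)\|\xi\|$. Since $p\le2$, we have $\|\xi\|\le N^{1/p-1/2}\|\xi\|_2$, and (7) follows. □

For a random vector $X$, write $[X]=(\mathbb E\|X\|^p/N)^{1/p}$. Suppose $Z$ has independent mean-zero coordinates, each bounded in absolute value by $\sigma\le\sqrt N$. Then $\|Z\|_2\le N$ and
$$\mathbb E\|\Pi Z\|_2^2\le\sigma^2\operatorname{tr}\Pi^2\le(46\sigma)^2rs.$$
Taking $L_p$ norms in (7) gives, for every $B$-bucket histogram $H$,
$$[f+Z-G]\le\alpha\,[f+Z-H]+(1+\alpha)\Big(46\sigma\sqrt{rs/N}+N^{-3/2}\Big).\tag{8}$$

### 5.3 Unrestricted Output

**THEOREM 8.** *Consider an $(r,s)$-algorithm that is $\alpha$-approximate with unrestricted output.*

1. *If $B\ge3$, then $rs\ge N^{2-2/p}/(47(1+\alpha))^2$.*
2. *If $\alpha<C_p$, then $rs=\Omega(N)$ for every $B\ge1$. The constant depends only on $\alpha$ and $p$.*

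PROOF. Apply Lemma 7 with $f=0$.

For the first statement, some standard basis vector $e_i$ has $\|\Pi e_i\|_2^2\le\operatorname{tr}\Pi^2/N$. Both $e_i$ and $-e_i$ are 3-bucket histograms. Adding (7) for these two vectors gives
$$2\le\|e_i-G\|+\|-e_i-G\|\le2(1+\alpha)N^{1/p-1/2}\cdot47\sqrt{rs/N},$$
which rearranges to the claim.

For the second, choose a finitely valued $Y$ with
$$\Delta=\|Y-\mathbb EY\|_p-\alpha\|Y\|_p>0.$$
Let $\sigma=\max|Y-\mathbb EY|$, and assume $N\ge\sigma^2$. Let the coordinates of $Z$ be independent copies of $Y-\mathbb EY$, and put $H=-(\mathbb EY)\mathbf 1$. Then $[Z]-\alpha[Z-H]=\Delta$.

Taking $z=0$ in (7) gives $[G]\le(1+\alpha)N^{-3/2}$. So (8) yields
$$\Delta\le(1+\alpha)\Big(46\sigma\sqrt{rs/N}+2N^{-3/2}\Big),$$
and $rs=\Omega(N)$. □

## 6. THE THRESHOLD FOR A GIVEN NUMBER OF BUCKETS

### 6.1 A Game

We now pass to the interval $[0,1)$, and identify a vector of length $N$ with a step function on $N$ equal *grid cells*. For a random step function $X$, put $[X]=(\mathbb E\int_0^1|X|^p)^{1/p}$. This agrees with the earlier notation. A *noise* is a random step function $Z$ with finitely many outcomes and $\mathbb EZ(x)=0$ for every $x$.

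*Definition 3.* A number $\alpha$ is *admissible* for $(p,B,B')$ if for every step function $f$ there is a step function $g$ with at most $B'$ pieces such that
$$[f+Z-g]\le\alpha\,[f+Z-h]$$
for every noise $Z$ and every step function $h$ with at most $B$ pieces. Let $\rho_p(B,B')$ be the infimum of the admissible numbers.

In words, the algorithm sees the local means $f$ and commits to $g$. The adversary then chooses the noise and the competing histogram.

**THEOREM 9.** *Fix $1\le p<2$, $B\le B'$ and $\alpha\ge1$.*

1. *If $\alpha>\rho_p(B,B')$, a deterministic linear sketch with $N^{2-2/p}\,\mathrm{polylog}\,N$ counters is $\alpha$-approximate with $B'$ buckets. No bound on the cost of reconstruction is asserted.*
2. *If $\alpha<\rho_p(B,B')$, every $(r,s)$-algorithm that is $\alpha$-approximate with $B'$ buckets has $rs=\Omega(N)$.*

PROOF. For the first statement, choose an admissible $\beta<\alpha$ and put $\delta=(\alpha-\beta)/(1+\beta)$. Obtain a $(B+2B',\delta)$-stable $F$ from Lemma 2, and let $g$ be given by Definition 3 for $f=F$. Snap $g$ on every grid cell that has a breakpoint of $g$ in its interior. Output the resulting $B'$-bucket histogram $G$.

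Apply Definition 2 to the cuts of $H^*$ together with the breakpoints of $g$, each rounded both down and up to the grid. In the resulting partition $Q$, each snapped grid cell is a cell by itself. All of $F$, $G$ and $H^*$ are constant on the cells of $Q$.

Put $W=A-M_QA$. Form $Z$ by applying a uniformly random cyclic shift to the entries of $W$ within each cell of $Q$. Since $W$ sums to zero on each cell, $Z$ is a noise. It vanishes on the snapped grid cells, so $|F+Z-G|\le|F+Z-g|$ pointwise. The shifts change neither the distance from $F+W$ to $G$ nor its distance to $H^*$. Hence
$$[F+W-G]=[F+Z-G]\le[F+Z-g]\le\beta[F+Z-H^*]=\beta[F+W-H^*].$$
Finally, $\|F+W-A\|=\|F-M_QA\|\le\delta\,\mathrm{OPT}$. Therefore
$$\|A-G\|\le\big(\delta+\beta(1+\delta)\big)\mathrm{OPT}=\alpha\,\mathrm{OPT}.$$

For the second statement, let $f$ witness that $\alpha$ is not admissible. Suppose there are such algorithms for an infinite sequence of values of $N$, with $rs/N\to0$. Put $f_N(i)=f(i/N)$. For large $N$, let $G_N$ be given by Lemma 7 for $f_N$.

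By (8) with $Z=H=0$, the norms $[G_N]$ are bounded. Pass to a subsequence on which the breakpoints of $G_N$ converge. The values on pieces of positive limiting length are bounded, so we may assume that they converge too. Thus $G_N\to g$ almost everywhere, where $g$ has at most $B'$ pieces.

By the choice of $f$, there are a $B$-piece $h$ and a noise $Z$ with $[f+Z-g]>\alpha[f+Z-h]$. Put $h_N(i)=h(i/N)$. Let $Z_N$ have independent coordinates, the $i$th distributed as $Z(i/N)$. These are bounded by a constant, so the last term of (8) tends to zero.

At almost every point, for all large $N$, the values of $f_N$ and $h_N$ and the law of $Z_N$ agree with those of $f$, $h$ and $Z$. Fatou's lemma, (8) and bounded convergence now give
$$[f+Z-g]\le\liminf\,[f_N+Z_N-G_N]\le\alpha\lim\,[f_N+Z_N-h_N]=\alpha[f+Z-h].$$
This is a contradiction. □

For fixed $p<2$, $B$ and $B'$, the sketches of Theorems 5 and 9 use $o(N)$ bits on streams of polynomial length. Comparing them with the lower bounds of Theorems 8 and 9 gives
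$$C_p\le\rho_p(B,B')\le C_p+\min\big\{1,\ O\big((B/B')^{1/p}\big)\big\}.\tag{9}$$
Also $\rho_p(1,1)=C_p$, since by (1) the global mean achieves factor $C_p$ when $B=1$.

### 6.2 The Value 3

**LEMMA 10.** *For every $B\ge3$, $\rho_1(B,B)=3$.*

PROOF. The upper bound is in (9). For the lower bound, let $\alpha$ be admissible. In this proof, norms are those of $L_1[0,1)$.

Let $f$ be a step function, let $g$ be given by Definition 3, and let $h$ have at most $B$ pieces. Let $Y$ equal $1/\gamma$ with probability $\gamma$, and zero otherwise. Then $Z=(Y-1)(f-h)$ is a noise, and $f+Z=h+Y(f-h)$. So
$$[f+Z-h]=\|f-h\|,\qquad[f+Z-g]=(1-\gamma)\|h-g\|+\|\gamma(h-g)+f-h\|.$$
Letting $\gamma\to0$ gives
$$\|g-h\|\le(\alpha-1)\|f-h\|\quad\text{for every $B$-piece }h.\tag{10}$$

We now choose $f$. Fix $t>1$, and cut $[0,1)$ into consecutive intervals $J_1,\dots,J_{B+1}$ with $|J_{j+1}|=t^2|J_j|$. Let $f$ equal $v_j=1/|J_j|$ on $J_j$. For $k\le B$, obtain $h_k$ from $f$ by lowering its value on $J_k$ to $v_{k+1}$. Then $h_k$ has $B$ pieces, and $\|f-h_k\|=1-t^{-2}$.

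The $B+1$ ranges $[v_j/t,\,v_jt)$ are disjoint, and $g$ takes at most $B$ values. So for some $j$ it takes no value in the $j$th range, and therefore
$$\int_{J_j}|g-f|\ge1-1/t.$$
Since $B\ge3$, we can pick distinct $k,l\in\{1,\dots,B\}\setminus\{j\}$. Both $h_k$ and $h_l$ equal $f$ on $J_j$. On each of $J_k$ and $J_l$, the integral of $|h_k-h_l|$ is $1-t^{-2}$. Using the triangle inequality on these two intervals,
$$\|g-h_k\|+\|g-h_l\|\ge2(1-1/t)+2(1-t^{-2}).$$
By (10), the left side is at most $2(\alpha-1)(1-t^{-2})$. Letting $t\to\infty$ gives $\alpha\ge3$. □

### 6.3 Summary

**THEOREM 11.** *Fix $B\ge3$, $p\in[1,2]$ and $\alpha\ge1$. On streams of at most $160N^6$ unit updates, the space in bits needed for deterministic $\alpha$-approximate histogram maintenance is as follows. The notation $\tilde\Theta$ hides polylogarithmic factors in $N$.*

| Error | Output | Threshold | $\alpha$ below it | $\alpha$ above it |
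|---|---|---|---|---|
| $\ell_1$ | $B$ buckets | $3$ | $\Omega(N)$ | $\mathrm{polylog}\,N$ |
| $\ell_1$ | unrestricted | $2$ | $\Omega(N)$ | $\mathrm{polylog}\,N$ |
| $\ell_p$, $1<p<2$ | unrestricted | $C_p$ | $\Omega(N)$ | $\tilde\Theta(N^{2-2/p})$ |
| $\ell_p$, $1<p<2$ | $B'\ge B$ buckets, $B'$ fixed | $\rho_p(B,B')$ | $\Omega(N)$ | $\tilde\Theta(N^{2-2/p})$ |

*Under $\ell_2$ error, $\Omega(N)$ bits are needed for every $\alpha$, even with unrestricted output. The upper bounds use one pass and allow deletions. In the first two rows they also take polylogarithmic time per operation. The lower bounds hold with insertions only and any constant number of passes.*

PROOF. The upper bounds are Theorem 5 and Theorem 9(1). The lower bounds are Theorem 8, Theorem 9(2) and Lemma 10. □

We have not evaluated every threshold. In particular, $\rho_1(2,2)$, and $\rho_p(B,B)$ for $1<p<2$ and $B\ge2$, are located here only within the range (9). Apart from the case $B=1$, we also leave open what happens when $\alpha$ equals the threshold.
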